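# Identifiability and Learning of Interaction Kernels in Second-Order Agent Systems with Hidden Internal States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interacting agents often carry internal states, such as a phase or a level of excitation, which evolve through the interactions and cannot be measured. The learning theory for interaction kernels assumes that these states are observed. We prove that they need not be. For a generic pair law with a hidden state of any finite dimension, the position trajectories of $N\ge3$ agents determine that dimension, the hidden states, their dynamics and the forces. The only ambiguity is a change of coordinates for the hidden state of a single agent. In particular, three agents determine the behavior of any number of agents. Two agents never do. For radial energy and alignment kernels we prove a coercivity inequality modulo this change of coordinates. It yields an estimator, built from positions alone, whose convergence exponents do not depend on $N$ and which predicts systems of every size.

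## 1. Introduction

Models of flocks, cell colonies and swarming oscillators commonly assign to each agent a position $x_i$, a velocity $v_i$ and an internal state $\xi_i$. A representative system is

$$
\ddot x_i=\frac1{N-1}\sum_{j\ne i}\Big[\phi^E_{ij}\,(x_j-x_i)+\phi^A_{ij}\,(v_j-v_i)\Big],\qquad \dot\xi_i=\frac1{N-1}\sum_{j\ne i}\phi^\xi_{ij}, \tag{1.1}
$$

where the three kernels are evaluated at the distance between agents $i,j$ and at $\xi_i,\xi_j$. Miller, Tang, Zhong and Maggioni (2020) developed a nonparametric learning theory for such systems under a coercivity condition. Their data include $\xi_i$ and $\dot\xi_i$. A tracking experiment, however, records positions, and it does not record the emotion or excitation that $\xi_i$ is meant to describe.

Without $\xi_i$, both the kernels and their arguments are unknown. Embedding theorems can reconstruct the joint state of all $N$ agents, but only up to a diffeomorphism that may mix different agents. Such a reconstruction does not say what the state of one agent is, or how two agents interact. It therefore says nothing about a group of another size.

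We show that the pairwise form of the equations removes this ambiguity as soon as there are three agents. Our first result (Theorem 3) concerns arbitrary pair laws. If a generic law and any other pair law produce the same position trajectories for one $N\ge3$, then the hidden states $\eta_i$ of the second law, whatever their dimension, satisfy

$$
\xi_i=h(x_i,v_i,\eta_i)
$$

for a single function $h$, and this substitution carries one law to the other. For $N=2$ the conclusion fails for every generic law (Proposition 4).

Our second result is quantitative and concerns (1.1). We prove coercivity modulo $h$ (Theorem 6). From $M$ position trajectories we then construct an estimator whose errors, after relabeling by $h$, satisfy

$$
\|r\Delta^E\|_{L^2}^2+\|\Delta^A\|_{L^2}^2\lesssim M^{-1},\qquad \|\Delta^\xi\|_{L^2}^2\lesssim M^{-(1-1/s)}
$$

with high probability (Theorem 7). Here $r$ is the pairwise distance and $s$ measures smoothness. Only an upper bound on the hidden dimension is needed.

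Sections 2–4 set up the model and the estimator. Sections 5–7 treat identifiability, convergence and prediction. The proofs of genericity and of coercivity are in Appendices A and B.

### 1.1 Comparison with existing work

The rates of Lu, Zhong, Tang and Maggioni (2019), Miller et al. (2020) and Wang, Seroussi and Lu (2023) are proved with every argument of the kernel observed. The same holds for the recent extensions to unknown environmental forces (de Silva, Zhong and Greene, 2026) and to unlabeled particles (Wei and Lu, 2026). Miller et al. name hidden parameters in the kernels as a direction for further work. Lemos et al. (2023) and Allier et al. (2024) recover latent properties of agents numerically. The latter list latent states that change through interaction among the features their method lacks. We know of no earlier identifiability theorem for such states under an unknown nonparametric pair law.

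Generic recovery of the state of a *given* system goes back to Aeyels (1981), Takens (1981) and Sauer, Yorke and Casdagli (1991). For networks see Joly (2012) and Berry and Sauer (2024). Property (G1) below is a statement of this kind, and we prove it by the standard transversality method. Realization theory (Sussmann, 1977) gives uniqueness of a minimal model up to a diffeomorphism of the whole state space. The new point here is that the diffeomorphism acts agent by agent.

The proof adapts a count from the discussion of Hilbert's thirteenth problem (Hilbert, 1902): finitely many functions of two variables have too few parameters to represent a general function of three. Decompositions into subsystems have been shown to be unique in other settings, namely for quantum Hamiltonians by Cotler, Penington and Ranard (2019) and for static additive decoders by Lachapelle et al. (2023).

## 2. Model description

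Let $d\ge2$ be the dimension of space and $q\ge1$ that of the hidden state. Fix an integer $k\ge6d+8q$. A *law* is a $C^{k+1}$ map

$$K=(K^v,K^\xi):\mathbb R^{2d+q}\times\mathbb R^{2d+q}\to\mathbb R^d\times\mathbb R^q.$$

For each $N\ge2$ it defines the system

$$
\dot x_i=v_i,\qquad (\dot v_i,\dot\xi_i)=\frac1{N-1}\sum_{j\ne i}K(z_i,z_j), \tag{2.1}
$$

whose vector field we denote by $F$. Non-collective forces are the terms of $K$ that depend only on $z_i$. Feature maps are also absorbed in $K$ and need not be known.

| Notation | Meaning |
|---|---|
| $y_i=(x_i,v_i)$, $z_i=(y_i,\xi_i)$ | observed state and full state of agent $i$ |
| $X,V,Y,\boldsymbol\xi,Z$ | the corresponding vectors for all $N$ agents |
| $x_{ij}=x_j-x_i$, $v_{ij}=v_j-v_i$ | relative position and velocity |
| $\rho_{ij}=\frac12\lvert x_{ij}\rvert^2$, $\sigma_{ij}=x_{ij}\cdot v_{ij}$ | half the squared distance, and its time derivative |
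| $u_{ij}=(\rho_{ij},\xi_i,\xi_j)$ | feature of the ordered pair $(i,j)$ |
| $\mathcal Z=[-1,1]^{2d+q}$ | initial states of one agent |

We seek the law on $\mathcal Z\times\mathcal Z$, the region covered by the initial conditions. A law is *radial* if

$$K(z_i,z_j)=\big(\phi^E(u_{ij})x_{ij}+\phi^A(u_{ij})v_{ij},\ \phi^\xi(u_{ij})\big)$$

with $C^{k+1}$ kernels on $\mathbb R^{1+2q}$. We then identify $K$ with $\phi=(\phi^E,\phi^A,\phi^\xi)$, and (2.1) becomes (1.1).

A competing law $\tilde K$ is also of class $C^{k+1}$, but its hidden states $\eta_i$ may have any dimension $\tilde q$. We write $\tilde z=(y,\eta)$, $\tilde Z$, $\tilde{\mathcal Z}$, $\tilde F$ and so on for the associated objects.

## 3. Preliminaries and notation

### 3.1 Observed derivatives

Let $a_{i,l}(Z)$ be the derivative of order $l+2$ of $x_i$ at time zero, for the initial state $Z$. Put $a_l=(a_{i,l})_i$. Regarding $F$ as a derivation, we have $a_{l+1}=Fa_l$. Induction gives the following fact.

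**(P)** The vector $a_l(Z)$ is a polynomial in $V$ and in the derivatives of $K$ of order at most $l$ at the pairs $(z_i,z_j)$. The polynomial itself does not depend on $K$.

Set $\mathcal A_K=(a_0,\dots,a_k)$ and $\mathcal A_K^-=(a_0,\dots,a_{k-1})$. These maps are $C^1$. The set of possible observations is

$$\mathcal J_N(K)=\{(Y,\mathcal A_K(Z)):Z=(Y,\boldsymbol\xi)\in\mathcal Z^N\}.$$

It is determined by the position trajectories on an arbitrarily short time interval.

### 3.2 Relabelings

A *relabeling* is a $C^1$ map $h:\tilde{\mathcal Z}\to\mathbb R^q$. Put $g(y,\eta)=(y,h(y,\eta))$, and let $g$ and $h$ act on several agents componentwise. The *defect* of $h$ is

$$
\Delta_h(\tilde z,\tilde z')=Dg(\tilde z)\big(v,\tilde K(\tilde z,\tilde z')\big)-\big(v,K(g(\tilde z),g(\tilde z'))\big),
$$

where $v$ is the velocity in $\tilde z$. The $i$th block of $Dg\,\tilde F-F\circ g$ is $\frac1{N-1}\sum_{j\ne i}\Delta_h(\tilde z_i,\tilde z_j)$. Thus a relabeling with zero defect maps solutions to solutions for every $N$.

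Let $R_l=\tilde a_l-a_l\circ g$. The position, velocity and hidden components of $Dg\,\tilde F-F\circ g$ are $0$, $R_0$ and a vector that we call $\Gamma$. The chain rule gives

$$
R_{l+1}=\tilde FR_l+(\partial_Va_l\circ g)R_0+(\partial_{\boldsymbol\xi}a_l\circ g)\,\Gamma,\qquad 0\le l<k. \tag{3.1}
$$

### 3.3 Generic laws

Consider the quadratic forms $\sigma_{ij}$ and $\rho_{ij}-\rho_{i'j'}$, where $\{i,j\}\ne\{i',j'\}$, each counted once up to sign. Call $Y$ *regular* if none of them vanishes. For $N\ge3$, call $Y$ *good* if at most one vanishes. For $N=2$, good means regular.

A set of states is *separated* if no $\sigma_{ij}$ vanishes on it and the ranges of the functions $\rho_{ij}$, $i<j$, on it are pairwise disjoint. An *$n$-grid* is a product $U_1\times\dots\times U_N\subset\tilde{\mathcal Z}^N$ with $|U_1|=|U_2|=|U_3|=n$ and $|U_i|=1$ for $i>3$.

**Definition 1.** A law $K$ is *generic* if it has the following properties.

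**(G1)** For every $N\ge2$ and every good $Y\in(-2,2)^{2dN}$, the map $\boldsymbol\xi\mapsto\mathcal A_K^-(Y,\boldsymbol\xi)$ is an injective immersion of $(-2,2)^{qN}$.

**(G2)** For every $N\ge3$ and $\tilde q$ there is a constant $C$ with the following property. Let $\tilde K$ be any law of hidden dimension $\tilde q$, and let $\{\tilde Z^\alpha\}$ be any separated $n$-grid. If states $Z^\alpha\in\mathcal Z^N$ have the same observed parts as $\tilde Z^\alpha$ and satisfy $\mathcal A_K(Z^\alpha)=\mathcal A_{\tilde K}(\tilde Z^\alpha)$, then $u_{12}(Z^\alpha)$ takes at most $Cn^2$ values.

For a radial law we require one more property. Put $\Lambda_\phi=(\partial_\rho^m\phi^A)_{0\le m\le4q+1}$.

**(G3)** For every $\rho\in[0,2d]$, the map $\Lambda_\phi(\rho,\cdot,\cdot)$ is an injective immersion of $(-2,2)^{2q}$.

**Theorem 2 (Genericity).** *Let $K_0$ be any law and let $\epsilon>0$. Let $p(u)=\epsilon\sum_\beta\theta_\beta u^\beta/\beta!$ on $\mathbb R^{1+2q}$, where the $\theta_\beta$ are independent and uniform on $[-1,1]$. Almost surely, the law obtained by adding $p(u_{ij})v_{ij}$ to $K_0^v(z_i,z_j)$ satisfies (G1) and (G2). If $K_0$ is radial, it also satisfies (G3).*

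The proof is in Appendix A. Generic laws are therefore prevalent in the sense of Hunt, Sauer and Yorke (1992), both among all laws and among radial ones. Only the alignment kernel is perturbed. Euclidean symmetries are preserved, and hidden coordinates that represent constant parameters remain constant.

## 4. Inference problem and learning approach

### 4.1 Problem setting

For the quantitative results the true law $\phi$ is radial and generic, and $N\ge3$. The learner chooses $\tilde q\ge q$ and an integer $s\ge\tilde q+1$. One may take $k=6d+8\tilde q$, so $q$ need not be known.

The hypothesis space $\mathcal H$ consists of the radial laws of hidden dimension $\tilde q$ whose kernels are supported in a fixed compact box and have $W^{k+s,\infty}$ norm at most $S$. It is compact in $C^{k+1}$. We assume that $\phi$ belongs to $\mathcal H$ after $\tilde q-q$ inert hidden coordinates are appended, with a cutoff in those coordinates equal to one on the unit cube. Genericity involves only a bounded set of features, so it is compatible with compact support.

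Fix $T>0$. Let $\gamma_\psi(\tilde Z)$ be the position path on $[0,T]$ under $\psi$, and put $\mathcal T(\psi)=\gamma_\psi(\tilde{\mathcal Z}^N)$. Paths are measured in the norm of $C^{k+2}([0,T])$. By Grönwall's inequality and (P),

$$
\|\gamma_\psi(\tilde Z)-\gamma_{\psi'}(\tilde Z')\|\le C\big(|\tilde Z-\tilde Z'|+\|\psi-\psi'\|_{C^k}\big). \tag{4.1}
$$

A path determines its initial $Y$. Hence, in the distance from a path of one law to $\mathcal T(\psi)$, we may restrict to paths with the same $Y$ at the cost of a constant factor.

Initial states $Z^1,\dots,Z^M$ are drawn independently from an unknown distribution $\mu$ on $\mathcal Z^N$ whose density is bounded below by a positive constant. The agents within a sample need not be independent. We observe paths $\gamma^m$ with $\|\gamma^m-\gamma_\phi(Z^m)\|\le\tau$ for a known $\tau\in[0,1]$. Continuous observation corresponds to $\tau=0$. Spline interpolation of the positions at $L$ equally spaced times gives $\tau=O(L^{-s})$.

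Constants $C$ in the quantitative results may depend on $\phi,\mathcal H,N,T$ and the lower bound on the density.

### 4.2 Loss functional and estimator

Let $\lambda$ denote the uniform distribution on the relevant cube, and define

$$
\mathcal E(\psi,\psi')=\int\operatorname{dist}\big(\gamma_\psi(\tilde Z),\mathcal T(\psi')\big)^2\,d\lambda(\tilde Z).
$$

This measures how well $\psi'$ explains the trajectories of $\psi$. Inert coordinates do not affect it.

Fitting the data cannot by itself identify a general law. With enough hidden coordinates, each agent could store a copy of the whole system and move without interacting. Such a model is exposed only by the additional trajectories it permits. We therefore choose, among the laws that fit, one whose trajectories are explained by all the others:

$$
\mathcal F_M=\{\psi\in\mathcal H:\operatorname{dist}(\gamma^m,\mathcal T(\psi))\le\tau\text{ for all }m\},\qquad
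\hat\phi\in\arg\min_{\psi\in\mathcal F_M}\max_{\psi'\in\mathcal F_M}\mathcal E(\psi,\psi'). \tag{4.2}
$$

The set $\mathcal F_M$ is compact and contains $\phi$, so a minimizer exists.

### 4.3 Performance measures

For $\psi\in\mathcal H$ and a relabeling $h$ depending only on $\eta$, the errors in the three kernels are

$$
\begin{aligned}
\Delta^{\bullet}(\rho,\eta,\eta')&=\psi^\bullet(\rho,\eta,\eta')-\phi^\bullet(\rho,h(\eta),h(\eta')),\qquad \bullet\in\{E,A\},\\
\Delta^{\xi}(\rho,\eta,\eta')&=Dh(\eta)\,\psi^\xi(\rho,\eta,\eta')-\phi^\xi(\rho,h(\eta),h(\eta')).
\end{aligned}
$$

We measure them in $L^2(\nu)$, where $\nu$ is the distribution of $(\rho_{12},\eta_1,\eta_2)$ under $\lambda$. We write $r=\sqrt{2\rho}$.

## 5. Identifiability of kernels from data

### 5.1 Three agents suffice

**Theorem 3 (Identifiability).** *Let $K$ be a generic law, and let $\tilde K$ be any law of any hidden dimension $\tilde q$. The following are equivalent.*

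*(a) $\mathcal J_N(\tilde K)\subset\mathcal J_N(K)$ for some $N\ge3$.*

*(b) There is a relabeling $h:\tilde{\mathcal Z}\to[-1,1]^q$ with $\Delta_h=0$.*

*(c) $\mathcal J_N(\tilde K)\subset\mathcal J_N(K)$ for every $N\ge2$.*

*If equality holds in (a), then each $h(y,\cdot)$ is onto, $\tilde q\ge q$, and equality holds in (c). If in addition $\tilde K$ satisfies (G1), then $\tilde q=q$ and each $h(y,\cdot)$ is a diffeomorphism.*

Equality in (a) holds whenever the two laws give the same distribution of position trajectories from initial distributions with supports $\mathcal Z^N$ and $\tilde{\mathcal Z}^N$. Neither initial distribution has to be known.

*Proof.* Assume (a).

*Step 1: a correspondence between joint states.* Let $\mathcal G$ be the set of $\tilde Z\in\tilde{\mathcal Z}^N$ with $Y$ good. It is relatively open and dense. By (a) and (G1), each $\tilde Z\in\mathcal G$ has a unique $G(\tilde Z)\in[-1,1]^{qN}$ with

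$$\mathcal A_K(Y,G(\tilde Z))=\mathcal A_{\tilde K}(\tilde Z).$$

Uniqueness and compactness make $G$ continuous. Near any point of $\mathcal G$, choose $qN$ of these equations whose $\boldsymbol\xi$-derivative is invertible. The implicit function theorem then shows that $G$ is $C^1$, up to the faces of the cube. By uniqueness, $G$ commutes with permutations of the agents.

*Step 2: the component $G_1$ is locally independent of the other agents.* Suppose that, at an interior point with $Y$ regular, some coordinate of $G_1$ has a nonzero derivative along a direction $\mathbf e$ in the variable $\tilde z_3$. Take a product of balls around this point, so small that it is separated and the derivative does not vanish on it.

Choose $n$-point sets $U_1,U_2$ in the first two balls so that the $n^2$ values of $\rho_{12}$ are distinct. Choose $U_3$ in the third ball on a line parallel to $\mathbf e$, and keep the other agents fixed. On this grid $(\rho_{12},G_1,G_2)$ takes $n^3$ values, because $\rho_{12}$ distinguishes the points of $U_1\times U_2$ and $G_1$ then distinguishes those of $U_3$. For large $n$ this contradicts (G2).

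By density and symmetry, $\partial_{\tilde z_j}G_1=0$ in the interior of $\mathcal G$ for all $j\ne1$.

*Step 3: a global relabeling.* Fix an interior point $\tilde z_1$. In the variables $(y_j-y_1)_{j\ge2}$, the quadratic forms of Section 3.3 have rank $2d\ge4$, so they are irreducible. No two are proportional. The common zeros of any two therefore form an algebraic set of codimension at least two, and removing these sets leaves the open cube connected.

Hence $G_1(\tilde Z)=h(\tilde z_1)$ in the interior of $\mathcal G$. Every $\tilde z_1\in\tilde{\mathcal Z}$ can be completed by interior points to an element of $\mathcal G$, so $h$ extends to a $C^1$ map on $\tilde{\mathcal Z}$. By symmetry $G_i=h(\tilde z_i)$. By continuity $R_0=\dots=R_k=0$ on $\tilde{\mathcal Z}^N$.

*Step 4: the laws agree.* Identity (3.1) now reads $(\partial_{\boldsymbol\xi}\mathcal A_K^-\circ g)\Gamma=0$. By (G1), $\Gamma=0$ on $\mathcal G$, hence everywhere. Together with $R_0=0$ this gives $\sum_{j\ne1}\Delta_h(\tilde z_1,\tilde z_j)=0$. Setting $\tilde z_2=\dots=\tilde z_N$ proves (b).

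If (b) holds, then $R_0=0$ and $\Gamma=0$ for every $N$, and (3.1) gives $\mathcal A_{\tilde K}=\mathcal A_K\circ g$. This proves (c), which implies (a).

Suppose that equality holds in (a). Complete a given $y$ to a good $Y$. By (G1), every $\boldsymbol\xi\in[-1,1]^{qN}$ equals $h(Y,\boldsymbol\eta)$ for some $\boldsymbol\eta$. So $h(y,\cdot)$ is a $C^1$ surjection, which gives $\tilde q\ge q$ and equality in (c). If $\tilde K$ satisfies (G1), the identity $\mathcal A^-_{\tilde K}=\mathcal A^-_K\circ g$ shows that $h(y,\cdot)$ is also an injective immersion. ∎

### 5.2 Discussion of the hypotheses

When all states are observed, experiments with two agents reveal the law. With hidden states they do not.

**Proposition 4 (Two agents never suffice).** *For every generic $K$ there is a law $\tilde K$ with $\tilde q=q$ that has exactly the same two-agent position trajectories, while $\mathcal J_N(\tilde K)\not\subset\mathcal J_N(K)$ for every $N\ge3$. If $K$ is radial, so is $\tilde K$.*

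*Proof.* Let $\Theta\ne\mathrm{id}$ be a smooth diffeomorphism of $\mathbb R^q\times\mathbb R^q$ that commutes with the exchange of the factors and is the identity outside a compact subset of $(-1,1)^{2q}$. Pull back the two-agent system by $(\xi_1,\xi_2)=\Theta(\eta_1,\eta_2)$. The result is symmetric in the two agents, so it is the two-agent system of a law $\tilde K$. This law is radial if $K$ is. Since $\Theta$ preserves the cube, the set of position trajectories is unchanged.

Suppose the inclusion held for some $N\ge3$, and take $h$ from Theorem 3. Property (G1) for two agents gives $\Theta(\eta_1,\eta_2)=(h(y_1,\eta_1),h(y_2,\eta_2))$ on the cube whenever $\sigma_{12}\ne0$. Taking $\eta_2$ on the boundary shows that $h(y_1,\cdot)=\mathrm{id}$, and likewise $h(y_2,\cdot)=\mathrm{id}$. So $\Theta=\mathrm{id}$, a contradiction. ∎

**Remark 5.** Observability alone does not imply Theorem 3. Let $q=\tilde q=d$, let $b$ be the coordinatewise sine, and take

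$$K=(2\xi_i+b(x_{ij}),\,0),\qquad \tilde K=(\eta_i,\,Db(x_{ij})v_{ij}).$$

Both laws satisfy (G1). The substitution $2\xi_i=\eta_i-\frac1{N-1}\sum_{j\neq i}b(x_{ij})$ proves (c). But (b) would require $\eta=2h(y,\eta)+b(x'-x)$ for all $x'$, which is impossible. The substitution is the one behind the first-order reduction of the Cucker–Smale model on the line (Ha, Kim, Park and Zhang, 2019).

### 5.3 Coercivity modulo relabeling

For radial laws, Theorem 3 has a quantitative form. It plays the role of the coercivity condition of Miller et al., and it requires no further assumption.

**Theorem 6 (Coercivity).** *In the setting of Section 4 there is a constant $C$ such that every $\psi\in\mathcal H$ admits a relabeling $h:[-1,1]^{\tilde q}\to[-\frac74,\frac74]^q$ with $\|h\|_{C^{s+1}}\le C$ and*

$$
\|r\Delta^E\|^2_{L^2(\nu)}+\|\Delta^A\|^2_{L^2(\nu)}+\sum_{l\le k}\|R_l\|^2_{L^2(\lambda)}\le C\,\mathcal E(\psi,\phi),\qquad
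\|\Delta^\xi\|^2_{L^2(\nu)}\le C\,\mathcal E(\psi,\phi)^{1-1/s}.
$$

The proof is in Appendix B.

## 6. Convergence rate of the estimator

**Theorem 7 (Rate of convergence).** *Let $0<\delta<1$ and $\epsilon_M=\tau^2+M^{-1}\log(e/\delta)$. With probability at least $1-\delta$, the estimator (4.2) satisfies $\mathcal E(\hat\phi,\phi)+\mathcal E(\phi,\hat\phi)\le C\epsilon_M$. For the relabeling of Theorem 6 its errors then satisfy*

$$
\|r\Delta^E\|^2_{L^2(\nu)}+\|\Delta^A\|^2_{L^2(\nu)}\le C\epsilon_M,\qquad \|\Delta^\xi\|^2_{L^2(\nu)}\le C\epsilon_M^{1-1/s}.
$$

*Proof.* Put $\operatorname{res}_\psi(Z)=\operatorname{dist}(\gamma_\phi(Z),\mathcal T(\psi))$ and $D=2\tilde q+1$. A ball of $W^{s,\infty}$ on a $D$-dimensional box has metric entropy $O(t^{-D/s})$ at radius $t$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). Apply this to each derivative of order at most $k$ and use (4.1). For each $j\ge0$ we obtain a set $\mathcal N_j\subset\mathcal H$ with $\log|\mathcal N_j|\le C2^{jD/s}$, such that every $\operatorname{res}_\psi$ is uniformly within $2^{-j}$ of some $\operatorname{res}_{\psi'}$ with $\psi'\in\mathcal N_j$.

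Let $\beta_j=M^{-1}\log(2^{j+1}|\mathcal N_j|/\delta)$. A set of $\mu$-measure greater than $\beta_j$ contains no sample with probability at most $e^{-M\beta_j}$. By a union bound, the following holds with probability at least $1-\delta$: for all $j$ and $\psi'\in\mathcal N_j$, the set $\{\operatorname{res}_{\psi'}>2\tau+2^{-j}\}$ either contains a sample or has measure at most $\beta_j$.

If $\psi\in\mathcal F_M$, then $\operatorname{res}_\psi\le2\tau$ at every sample. Approximating $\psi$ in $\mathcal N_j$ gives $\mu\{\operatorname{res}_\psi>2\tau+2^{1-j}\}\le\beta_j$ for all $j$. The residuals are uniformly bounded, $\lambda\le C\mu$, and $D<2s$. Therefore

$$
\mathcal E(\phi,\psi)\le C\int\operatorname{res}_\psi^2\,d\mu\le C\tau^2+C\sum_{j\ge0}4^{-j}\beta_j\le C\epsilon_M\qquad\text{for all }\psi\in\mathcal F_M.
$$

This applies in particular to $\hat\phi$. Since $\phi\in\mathcal F_M$, the definition of $\hat\phi$ also gives

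$$
\mathcal E(\hat\phi,\phi)\le\max_{\psi\in\mathcal F_M}\mathcal E(\hat\phi,\psi)\le\max_{\psi\in\mathcal F_M}\mathcal E(\phi,\psi)\le C\epsilon_M.
$$

Theorem 6 completes the proof. ∎

Neither the exponents nor the required smoothness depend on $N$. The rate $M^{-1}$ is faster than the regression rate in Miller et al. because the proof uses that the true law fits every sample. We do not claim that it is minimax optimal.

## 7. Performance of trajectory prediction

**Theorem 8.** *Let $\kappa=(s-1)/(2(s+2d+\tilde q))$. On the event of Theorem 7 the following hold.*

*(a) Let $N'\ge2$ be arbitrary. Let $\tilde Z(t)$ solve the learned system with $N'$ agents and remain in $\tilde{\mathcal Z}^{N'}$ for $t\le T'$. Let $Z(t)$ solve the true system from $g(\tilde Z(0))$. Then*

$$\max_{i,\ t\le T'}|z_i(t)-g(\tilde z_i(t))|\le C_{T'}\,\epsilon_M^{\kappa},$$

*with $C_{T'}$ independent of $N'$.*

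*(b) Fix a good $Y\in[-1,1]^{2dN}$. Given a new path $\gamma_\phi(Y,\boldsymbol\xi)$, let $\boldsymbol\eta\in[-1,1]^{\tilde qN}$ minimize its distance to $\gamma_{\hat\phi}(Y,\boldsymbol\eta)$. Then $h(\boldsymbol\eta)\to\boldsymbol\xi$ as $\epsilon_M\to0$, uniformly in $\boldsymbol\xi\in[-1,1]^{qN}$.*

Part (b) recovers the hidden states. It also shows that the initial states in (a) approximate every true initial state.

*Proof.* (a) On an $n$-dimensional cube, $\|f\|_\infty\le C\|f\|_{L^2}^{\vartheta}\|f\|_{W^{s,\infty}}^{1-\vartheta}$ with $\vartheta=s/(s+n/2)$ (Nirenberg, 1959). The defect $\Delta_h$ is bounded in $W^{s,\infty}(\tilde{\mathcal Z}^2)$, and its $L^2$ norm is at most $C\epsilon_M^{(1-1/s)/2}$. Taking $n=2(2d+\tilde q)$ gives $\|\Delta_h\|_\infty\le C\epsilon_M^\kappa$.

Thus $g(\tilde Z(t))$ solves the true system up to an error $C\epsilon_M^\kappa$ for each agent. In the maximum norm over agents, the true solution is bounded on $[0,T']$ and the true field is Lipschitz on bounded sets, both uniformly in $N'$. Grönwall's inequality proves (a).

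(b) The functions $R_l$ and $\operatorname{res}_{\hat\phi}$ are uniformly Lipschitz and tend to zero in $L^2$, so they tend to zero uniformly. By the observation after (4.1), $\mathcal A_\phi(Y,h(\boldsymbol\eta))-\mathcal A_\phi(Y,\boldsymbol\xi)\to0$. Now use (G1) and the compactness of $[-\frac74,\frac74]^{qN}$. ∎

## 8. Conclusion and further directions

For a generic pair law, the internal state of an agent is determined by observable motion up to a choice of coordinates, and three agents are exactly what is needed. For radial laws the three kernels can be estimated from positions at rates whose exponents are independent of the number of agents.

Several questions remain open. We have no test of (G2) for a given law. The constant in Theorem 6 comes from a compactness argument, so its dependence on $N$ and $\phi$ is not explicit. The estimator (4.2) is nonconvex, and we give no efficient algorithm for it. Laws with a symmetry in the hidden state, such as those depending only on phase differences, are not generic and need separate treatment.

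## Appendix A. Proof of genericity

Throughout this appendix $K$ is the perturbed law of Theorem 2. We use the following form of the transversality argument.

**Lemma 9.** *Let $\Omega$ be an open subset of a vector space of dimension less than $n_0$. Let $\Psi(p,w)\in\mathbb R^{n_0}$ be a $C^1$ function of $w\in\Omega$ and of the derivatives of $p$ of order at most $k$ at $m$ points that depend smoothly on $w$. Suppose that the derivative of $\Psi$ with respect to $p$, in polynomial directions, is everywhere onto. Then almost surely $\Psi(p,\cdot)$ has no zero.*

*Proof.* The space $\mathcal Q$ of polynomials of degree at most $m(k+1)$ realizes arbitrary $k$-jets at any $m$ or fewer distinct points. Condition on the coefficients of $p$ of higher degree. Then $\Psi$ is a submersion on $\mathcal Q\times\Omega$. Its zero set is a $C^1$ manifold of dimension less than $\dim\mathcal Q$, so its projection to $\mathcal Q$ is Lebesgue null. The exceptional set of coefficient sequences is $\sigma$-compact, and Fubini's theorem applies. ∎

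### A.1 Variations of the observed derivatives

Differentiating (2.1) gives

$$
a_{j,l}=\frac1{N-1}\sum_{b\ne j}D^lp(u_{jb})[\dot u_{jb},\dots,\dot u_{jb}]\,v_{jb}+\cdots, \tag{A.1}
$$

where the omitted terms contain only derivatives of $p$ of order less than $l$. The vector $\dot u_{jb}=(\sigma_{jb},\dot\xi_j,\dot\xi_b)$ does not depend on $p$.

Consider finitely many states, and select one of their features $u_*$, with first coordinate $\rho_*$. Let $\pi_l$ be a polynomial with the same $k$-jet as $(\rho-\rho_*)^l/l!$ at $u_*$, and with zero $k$-jet at every feature different from $u_*$. By (A.1), varying $p$ in the direction $\pi_l$ leaves $a_{j,l'}$ unchanged for $l'<l$, and changes $a_{j,l}$ at the rate

$$
\frac1{N-1}\sum_{b:\,u_{jb}=u_*}\sigma_{jb}^l\,v_{jb}. \tag{A.2}
$$

### A.2 Proof of (G1)

Let $Y$ be good and fix an agent $i$. There is a set $J$ of at least $N/3$ agents, not containing $i$, such that for all $j,j'\in J$ and $b\ne j'$,

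$$
\sigma_{ji}\ne0,\qquad \rho_{j'b}\ne\rho_{ji}\quad\text{unless }(j',b)=(j,i). \tag{A.3}
$$

To see this, start with all agents other than $i$. If a vanishing form involves a pair $\{j_0,i\}$, remove one such $j_0$. That pair is then no longer of the form $\{j',b\}$ with $j'\in J$, so (A.3) holds. At least $\max(N-2,1)\ge N/3$ agents remain.

Fix $i$ and $J$. For injectivity, let $\Omega$ be the set of $(Y,\boldsymbol\xi,\boldsymbol\xi')$ satisfying (A.3) and $\xi_i\ne\xi_i'$, and let

$$
\Psi=\big(x_{ji}\cdot[a_{j,l}(Y,\boldsymbol\xi)-a_{j,l}(Y,\boldsymbol\xi')]\big)_{j\in J,\ l<k}.
$$

There are $k|J|\ge kN/3>2(d+q)N=\dim\Omega$ components. To the index $(j,l)$ assign the direction $\pi_l$ at $u_*=u_{ji}(Y,\boldsymbol\xi)$. By (A.3) and $\xi_i\ne\xi'_i$, no other feature $u_{j'b}$ with $j'\in J$, in either state, equals $u_*$. By (A.2), the resulting square matrix is triangular when the indices are ordered by $l$. Its diagonal entries are $\sigma_{ji}^{l+1}/(N-1)\ne0$, so Lemma 9 applies.

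For the immersion property, replace $\boldsymbol\xi'$ by a tangent vector $\boldsymbol\zeta$ with $\zeta_i\ne0$, and take $\Psi=(x_{ji}\cdot\partial_{\boldsymbol\xi}a_{j,l}\,\boldsymbol\zeta)_{j\in J,\ l<k}$. Use the directions

$$(\rho,\xi,\xi')\mapsto\pi_l(\rho,\xi,\xi')\;\zeta_i\cdot(\xi'-\xi_i).$$

These have zero $l$-jet at every feature. Differentiating (A.1) in $\boldsymbol\xi$ shows that the matrix is again triangular, now with diagonal entries $|\zeta_i|^2\sigma_{ji}^{l+1}/(N-1)$. Lemma 9 applies once more. There are countably many choices of $N,i,J$, so (G1) holds almost surely.

### A.3 Proof of (G2)

Fix $N,\tilde q,n$, and index the grid by $\alpha\in\{1,\dots,n\}^3$. The grid is built from at most $3n+N$ single-agent states. Let $c$ list their observed parts, together with the derivatives of $\tilde K$ of order at most $k$ at all pairs of them. Then $c$ has $n_c\le Cn^2$ coordinates, with $C$ independent of $n$. By (P), all the data $(Y^\alpha,\mathcal A_{\tilde K}(\tilde Z^\alpha))$ are a fixed polynomial function of $c$. We may therefore replace the unknown law $\tilde K$ by the unknown vector $c$.

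For each $j\ne2$, partition the indices $\alpha$ according to the value of $u_{j2}(Z^\alpha)$. Let $I_j$ be a set of representatives of the classes, and put $n_*=\sum_{j\ne2}|I_j|$. There are finitely many possible systems of partitions, so fix one. The pair $(\xi_j^\alpha,\xi_2^\alpha)$ is constant on each class of the $j$th partition. These equalities confine the array $(\boldsymbol\xi^\alpha)_\alpha$ to a linear space $\mathcal L$ of dimension at most $2qn_*$.

Let $\Omega\subset\mathbb R^{n_c}\times\mathcal L$ be the open set on which the states $Z^\alpha$ are separated and, for each $j\neq 2$, the features $u_{j2}(Z^\alpha)$ with $\alpha\in I_j$ are distinct. Define

$$
\Psi=\big(x_{j2}^\alpha\cdot[a_{j,l}(Z^\alpha)-\tilde a^\alpha_{j,l}(c)]\big)_{j\ne2,\ \alpha\in I_j,\ l\le k}.
$$

It has $(k+1)n_*$ components. To the index $(j,\alpha,l)$ assign the direction $\pi_l$ at $u_*=u_{j2}(Z^\alpha)$. Suppose that $u_{j'b}(Z^{\alpha'})=u_*$ with $j'\ne2$ and $\alpha'\in I_{j'}$. Separation gives $\{j',b\}=\{j,2\}$, so $j'=j$ and $b=2$. Distinctness of the representatives then gives $\alpha'=\alpha$. By (A.2) the matrix of these variations is triangular with nonzero diagonal.

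By Lemma 9, almost surely the only systems of partitions that occur satisfy

$$(k+1)n_*\le n_c+2qn_*.$$

Since $k\ge2q$, this gives $|I_1|\le n_*\le n_c\le Cn^2$. A countable intersection over $N,\tilde q,n$ proves (G2).

### A.4 Proof of (G3)

A failure of injectivity or of immersivity imposes $4q+2$ equations on $4q+1$ variables. The variables are $\rho$, a point of $\mathbb R^{2q}$, and either a second point or a nonzero tangent vector. The equations can be varied independently by prescribing jets of $p$, so Lemma 9 applies. This completes the proof of Theorem 2. ∎

## Appendix B. Verification of coercivity

The main difficulty is that the true hidden states that best explain a trajectory of $\psi$ could depend on the velocities. We first show that they can be chosen independently of the velocities.

### B.1 Polynomial dependence on the velocities

Let $\mathcal P$ be the space of arrays $P=(P_{i,l})_{i\le N,\ l\le k}$ of $\mathbb R^d$-valued polynomials in $V$ with $\deg P_{i,l}\le l+1$. Give it the $L^2$ norm of the uniform distribution on $[-1,1]^{dN}$. Write $P^{\rm top}_{i,l}$ for the homogeneous part of degree $l+1$.

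For a radial law, $a_0$ is affine in $V$ and $\dot{\boldsymbol\xi}$ does not depend on $V$. So only the term $V\cdot\nabla_X$ of $F$ raises the degree. It follows that $\mathcal A_\phi(X,\cdot,\boldsymbol\xi)\in\mathcal P$, with top part

$$
P^{\rm top}_{i,l}(V)=\frac1{N-1}\sum_{j\ne i}\partial_t^l\Big|_{t=0}f_{ij}\big(\tfrac12|x_{ij}+tv_{ij}|^2\big)\,v_{ij},\qquad f_{ij}=\phi^A(\cdot,\xi_i,\xi_j). \tag{B.1}
$$

Differences and $\boldsymbol\xi$-derivatives of such arrays have top parts of the same form, with the corresponding functions $f_{ij}$.

In (B.1), let $v_j$ be a unit vector orthogonal to $x_{ij}$ and set all other velocities to zero. Then $P^{\rm top}_{i,2m}=\frac{(2m)!}{2^mm!(N-1)}f_{ij}^{(m)}(\rho_{ij})v_j$. Since $2(4q+1)<k$ and $\mathcal P$ has finite dimension,

$$
|f^{(m)}_{ij}(\rho_{ij})|\le C\|(P_l)_{l<k}\|,\qquad m\le4q+1. \tag{B.2}
$$

Combining this with (G3), for every $X\in[-1,1]^{dN}$,

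$$
\boldsymbol\xi\mapsto\mathcal A^-_\phi(X,\cdot,\boldsymbol\xi)\ \text{ is an injective immersion of }(-2,2)^{qN}. \tag{B.3}
$$

**Lemma 10.** *Fix $X\in[-1,1]^{dN}$ and $\boldsymbol\xi\in(-2,2)^{qN}$, and let $B(V)=\partial_{\boldsymbol\xi}\mathcal A_\phi(X,V,\boldsymbol\xi)$. Then $B(V)$ is injective for almost every $V$. If $P\in\mathcal P$ and $P(V)\in\operatorname{range}B(V)$ for almost every $V$ in the cube, then $P=B\boldsymbol\zeta$ for a constant real vector $\boldsymbol\zeta$.*

*Proof.* Let $\mathbf e_1,\mathbf e_2\in\mathbb R^d$ be orthonormal. For $i=1,2$, let $E_i$ be the velocity configuration with $v_i=\mathbf e_i$ and all other velocities zero. We claim that $B^{\rm top}(\alpha E_1+\beta E_2)$ is injective on $\mathbb C^{qN}$ for all $(\alpha,\beta)\in\mathbb C^2\setminus\{0\}$.

Let $\boldsymbol\zeta$ be in its kernel, and put $f_{ij}=(\partial_\xi\phi^A\,\zeta_i+\partial_{\xi'}\phi^A\,\zeta_j)(\cdot,\xi_i,\xi_j)$. Suppose $\alpha\ne0$. For $j\ge3$, and also for $j=2$ when $\beta=0$, the $\mathbf e_1$-component of row $(j,l)$ gives

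$$
\alpha^{l+1}\,\partial_t^l\big|_{t=0}f_{j1}\big(\rho_{j1}+t\,x_{j1}\cdot\mathbf e_1+t^2/2\big)=0,\qquad l\le k.
$$

The increment of the argument vanishes to order one or two in $t$. Hence $f^{(m)}_{j1}(\rho_{j1})=0$ for $m\le k/2$, and (G3) gives $\zeta_j=\zeta_1=0$. If $\beta\ne0$, the same argument applies with agents 1 and 2 exchanged. Since $N\ge3$, in every case $\boldsymbol\zeta=0$. This proves the claim.

Fix $V_0$ and put $V=V_0+\alpha E_1+\beta E_2$. Divide the rows of order $l$ by $|(\alpha,\beta)|^{l+1}$. The claim and the compactness of the unit sphere show that $B(V)$ is injective once $|(\alpha,\beta)|$ is large. In particular some maximal minor of $B$ is a nonzero polynomial, which proves the first assertion.

The minors of size $qN+1$ of $[B\,|\,P]$ vanish on a set of positive measure, hence for all complex $V$. For fixed large $\beta$, the equation $B(V)\boldsymbol\zeta=P(V)$ therefore has a unique solution $\boldsymbol\zeta(\alpha)$ for every $\alpha\in\mathbb C$, and this solution is entire. Divide the rows of order $l$ by $\alpha^{l+1}$ and let $\alpha\to\infty$. Then $\boldsymbol\zeta(\alpha)$ tends to the unique solution $\boldsymbol\zeta_*$ of $B^{\rm top}(E_1)\boldsymbol\zeta_*=P^{\rm top}(E_1)$. This vector is real and depends on neither $V_0$ nor $\beta$.

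By Liouville's theorem, $\boldsymbol\zeta(0)=\boldsymbol\zeta_*$. So the polynomial $P-B\boldsymbol\zeta_*$ vanishes at $V_0+\beta E_2$ for all large $\beta$, and hence at $V_0$. ∎

### B.2 Hidden states independent of the velocities

For $\psi\in\mathcal H$ define

$$
e_\psi(Y,\boldsymbol\eta)=\min_{\boldsymbol\xi\in[-1,1]^{qN}}\|\gamma_\psi(Y,\boldsymbol\eta)-\gamma_\phi(Y,\boldsymbol\xi)\|,
$$

$$
\omega_\psi(X,\boldsymbol\eta)=\min_{\boldsymbol\xi\in[-3/2,3/2]^{qN}}\|\mathcal A_\psi(X,\cdot,\boldsymbol\eta)-\mathcal A_\phi(X,\cdot,\boldsymbol\xi)\|_{\mathcal P}.
$$

In the second minimum, one $\boldsymbol\xi$ must serve for all $V$. By the observation after (4.1), $\int e_\psi^2\,d\lambda\le C\mathcal E(\psi,\phi)$.

**Lemma 11.** *There are $\epsilon_0,C>0$ such that, if $\mathcal E(\psi,\phi)\le\epsilon_0$, then*

$$\omega_\psi(X,\boldsymbol\eta)^2\le C\int e_\psi(X,V,\boldsymbol\eta)^2\,d\lambda(V)$$

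*for all $X$ and $\boldsymbol\eta$ in their unit cubes.*

*Proof.* We first show that, for each $X$ and almost every $V$, the path $\gamma_\phi(X,V,\boldsymbol\xi)$ determines $\boldsymbol\xi\in[-1,1]^{qN}$. For almost every $V$ the following hold at time zero.

- Either $\sigma_{ij}\ne0$, or $x_{ij}=0$ and $\dot\sigma_{ij}=|v_{ij}|^2\ne0$.
- For distinct pairs, either $\sigma_{ij}\ne\sigma_{i'j'}$, or $x_{ij}=x_{i'j'}=0$ and $\ddot\rho_{ij}-\ddot\rho_{i'j'}=|v_{ij}|^2-|v_{i'j'}|^2\ne0$.

So $Y(t)$ is regular for small $t>0$. By (G1) the path determines $\boldsymbol\xi(t)$, and therefore $\boldsymbol\xi(0)$.

Suppose the lemma is false. Then there are $\psi_n,X_n,\boldsymbol\eta_n$ with $\mathcal E(\psi_n,\phi)\to0$ such that $\omega_n=\omega_{\psi_n}(X_n,\boldsymbol\eta_n)$ is positive and $e_n(V)=e_{\psi_n}(X_n,V,\boldsymbol\eta_n)$ satisfies $\|e_n\|_{L^2}=o(\omega_n)$. Pass to a subsequence along which $\psi_n\to\psi$ in $C^{k+1}$, $(X_n,\boldsymbol\eta_n)\to(X,\boldsymbol\eta)$, and $e_n(V)=o(\omega_n)$ for almost every $V$.

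By continuity $e_\psi$ vanishes identically, so Theorem 3 provides a relabeling $h_0$ with $\mathcal A_\psi=\mathcal A_\phi\circ g_0$. Both $\mathcal A_\psi$ and $\mathcal A_\phi$ are invariant under adding a common vector to all the $y_i$. By (G1), $h_0$ is therefore independent of $y$. Again by (G1), $\gamma_\psi(Y,\boldsymbol\eta)=\gamma_\phi(Y,h_0(\boldsymbol\eta))$ for good $Y$, and by continuity for all $Y$. Put $\boldsymbol\xi_*=h_0(\boldsymbol\eta)$.

It follows that $\omega_n\to0$. By (B.3), the minimizers $\boldsymbol\xi_n$ defining $\omega_n$ converge to $\boldsymbol\xi_*$, so they are eventually interior. The unit vectors

$$
P_n=\omega_n^{-1}\big[\mathcal A_{\psi_n}(X_n,\cdot,\boldsymbol\eta_n)-\mathcal A_\phi(X_n,\cdot,\boldsymbol\xi_n)\big]\in\mathcal P
$$

are then orthogonal to $\partial_{\boldsymbol\xi}\mathcal A_\phi(X_n,\cdot,\boldsymbol\xi_n)\boldsymbol\zeta$ for every constant $\boldsymbol\zeta$. Along a subsequence they converge to a unit vector $P$ orthogonal to every $B\boldsymbol\zeta$, where $B=\partial_{\boldsymbol\xi}\mathcal A_\phi(X,\cdot,\boldsymbol\xi_*)$.

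Now fix $V$ outside the exceptional null sets, and let $\boldsymbol\xi_n(V)$ attain $e_n(V)$. Every limit point of this sequence produces the same path as $\boldsymbol\xi_*$, so $\boldsymbol\xi_n(V)\to\boldsymbol\xi_*$. Since the path norm controls the observed derivatives,

$$
\omega_nP_n(V)=\big(B(V)+o(1)\big)\big(\boldsymbol\xi_n(V)-\boldsymbol\xi_n\big)+o(\omega_n).
$$

As $B(V)$ is injective, $(\boldsymbol\xi_n(V)-\boldsymbol\xi_n)/\omega_n$ is bounded. Hence $P(V)\in\operatorname{range}B(V)$. Lemma 10 gives $P=B\boldsymbol\zeta$ for a constant $\boldsymbol\zeta$, so the unit vector $P$ is orthogonal to itself. This is a contradiction. ∎

### B.3 Proof of Theorem 6

Write $\mathcal E=\mathcal E(\psi,\phi)$, and let $\mathbb E$ denote integration against $\lambda$. If $\mathcal E>\epsilon_0$, take $h=0$ and enlarge $C$. Otherwise Lemma 11 gives $\mathbb E\,\omega_\psi^2\le C\mathcal E$.

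*Construction of $h$.* By (G3), the $C^{s+1}$ map $(\rho,\xi,\xi')\mapsto(\rho,\Lambda_\phi(\rho,\xi,\xi'))$ embeds a neighborhood of $[0,2d]\times[-\frac32,\frac32]^{2q}$. So there is a compactly supported $C^{s+1}$ map $\Pi$, with values in $[-\frac74,\frac74]^q$, such that $\Pi(\rho,\Lambda_\phi(\rho,\xi,\xi'))=\xi$ on that compact set. Define

$$
\ell(\rho,\eta,\eta')=\Pi\big(\rho,\Lambda_\psi(\rho,\eta,\eta')\big),\qquad h(\eta)=\int\ell(\rho,\eta,\eta')\,d\nu_0(\rho,\eta').
$$

Here $\nu_0$ is the distribution of $(|x|^2/2,\eta')$, with $x$ and $\eta'$ independent and uniform on the unit ball and the unit cube respectively. Then $h$ has the required range and $\|h\|_{C^{s+1}}\le C$.

Let $\boldsymbol\xi$ attain $\omega_\psi(X,\boldsymbol\eta)$, and write $\ell_{ij}=\ell(\rho_{ij},\eta_i,\eta_j)$. By (B.2),

$$
|\Lambda_\psi(\rho_{ij},\eta_i,\eta_j)-\Lambda_\phi(\rho_{ij},\xi_i,\xi_j)|\le C\omega_\psi,\qquad\text{so}\qquad|\ell_{ij}-\xi_i|\le C\omega_\psi.
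$$

In particular $|\ell_{12}-\ell_{13}|\le C\omega_\psi$. The cube $[-1,1]^d$ contains an orthant of the unit ball around each of its points. Conditionally on agents 1 and 2, the distribution of $(\rho_{13},\eta_3)$ therefore dominates a fixed multiple of $\nu_0$. Jensen's inequality gives

$$
\mathbb E|\ell_{12}-h(\eta_1)|^2\le C\,\mathbb E|\ell_{12}-\ell_{13}|^2\le C\mathcal E.
$$

By symmetry the same bound holds for every pair. Since

$$
\|\mathcal A_\psi(X,\cdot,\boldsymbol\eta)-\mathcal A_\phi(X,\cdot,h(\boldsymbol\eta))\|_{\mathcal P}\le C\omega_\psi+C\max_{i\ne j}|\ell_{ij}-h(\eta_i)|,
$$

we obtain $\sum_{l\le k}\|R_l\|_{L^2(\lambda)}^2\le C\mathcal E$.

*Energy and alignment kernels.* For any square-integrable $f$, the terms $f(\tilde z_1,\tilde z_j)$, $j\ne1$, are independent and identically distributed given $\tilde z_1$. Their cross moments are therefore nonnegative, and

$$
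\mathbb E\Big|\sum_{j\ne1}f(\tilde z_1,\tilde z_j)\Big|^2\ge(N-1)\,\mathbb E|f(\tilde z_1,\tilde z_2)|^2. \tag{B.4}
$$

Apply this to the first block of $R_0$. The vector $v_{12}$ is centered and independent of the positions and hidden states, so

$$
\|r\Delta^E\|_{L^2(\nu)}^2+\tfrac{2d}3\|\Delta^A\|_{L^2(\nu)}^2=\mathbb E|\Delta^Ex_{12}+\Delta^Av_{12}|^2\le C\mathcal E.
$$

*Kernel of the hidden dynamics.* The functions $R_l$ are uniformly bounded in $H^s(\tilde{\mathcal Z}^N)$. The interpolation inequality $\|R_l\|_{H^1}\le C\|R_l\|_{L^2}^{1-1/s}\|R_l\|_{H^s}^{1/s}$ and identity (3.1) give

$$
\mathbb E\big|(\partial_{\boldsymbol\xi}\mathcal A_\phi^-\circ g)\,\Gamma\big|^2\le C\mathcal E^{1-1/s}.
$$

Here $\Gamma_i=\frac1{N-1}\sum_{j\ne i}\Delta^\xi(\rho_{ij},\eta_i,\eta_j)$ does not depend on $V$. Integrate first in $V$ and use (B.3), which holds uniformly on the compact set $[-1,1]^{dN}\times[-\frac74,\frac74]^{qN}$. This gives $\mathbb E|\Gamma|^2\le C\mathcal E^{1-1/s}$. The bound on $\Delta^\xi$ follows from (B.4). ∎

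## References

- D. Aeyels (1981). Generic observability of differentiable systems. *SIAM J. Control Optim.* 19.
- C. Allier, M. C. Schneider, M. Innerberger, L. Heinrich, J. A. Bogovic, S. Saalfeld (2024). Decomposing heterogeneous dynamical systems with graph neural networks. arXiv:2407.19160.
- T. Berry, T. Sauer (2024). Reconstruction of network dynamics from partial observations. arXiv:2404.13088.
- J. Cotler, G. Penington, D. Ranard (2019). Locality from the spectrum. *Comm. Math. Phys.* 368.
- N. de Silva, M. Zhong, J. M. Greene (2026). Simultaneous inference of environmental and interaction forces in collective dynamics. arXiv:2608.25181.
- S.-Y. Ha, J. Kim, J. Park, X. Zhang (2019). Complete cluster predictability of the Cucker–Smale flocking model on the real line. *Arch. Ration. Mech. Anal.* 231.
- D. Hilbert (1902). Mathematical problems. *Bull. Amer. Math. Soc.* 8.
- B. Hunt, T. Sauer, J. Yorke (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27.
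- R. Joly (2012). Observation and inverse problems in coupled cell networks. *Nonlinearity* 25. arXiv:1103.1720.
- S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*.
- P. Lemos, N. Jeffrey, M. Cranmer, S. Ho, P. Battaglia (2023). Rediscovering orbital mechanics with machine learning. *Mach. Learn.: Sci. Technol.* 4.
- F. Lu, M. Zhong, S. Tang, M. Maggioni (2019). Nonparametric inference of interaction laws in systems of agents from trajectory data. *PNAS* 116.
- J. Miller, S. Tang, M. Zhong, M. Maggioni (2020). Learning theory for inferring interaction kernels in second-order interacting agent systems. arXiv:2010.03729.
- L. Nirenberg (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13.
- T. Sauer, J. Yorke, M. Casdagli (1991). Embedology. *J. Stat. Phys.* 65.
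- H. Sussmann (1977). Existence and uniqueness of minimal realizations of nonlinear systems. *Math. Systems Theory* 10.
- F. Takens (1981). Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898.
- A. van der Vaart, J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- X. Wang, I. Seroussi, F. Lu (2023). Optimal minimax rate of learning nonlocal interaction kernels. arXiv:2311.16852.
- V. Wei, F. Lu (2026). Learning interacting particle systems from unlabeled data. arXiv:2604.02581.
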